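# Estimating the Risk of Noisy Iterative Algorithms from Their Training Data: The Minimax Rate for Each Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with no hold-out data can assess its model by adding a generalization bound to the training loss. We ask how much better it can do. Consider an iterative algorithm with Gaussian noise that makes $k$ passes over $n$ points in fixed mini-batches, with noise multiplier at least one. Let $R\ge1$ be the batch size divided by the squared noise multiplier. The worst-case generalization gap has order $\sqrt{R/n}$. We prove that the minimax error for estimating the population risk from the training run has order
$$n^{-1/2}R^{k/(2k+2)}$$
for every fixed $k$ and all $R\le n^{(k+1)/(k+2)}$. After one pass, this is the geometric mean of the worst-case gap and the error of an independent test set. The result needs no convexity or smoothness, and it applies to DP-SGD, federated learning, and SGLD.

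## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from an unknown distribution $\mu$, and let $\ell$ be a loss with values in $[0,1]$. The population and empirical risks of a parameter $w$ are
$$L_\mu(w)\triangleq\int \ell(w,z)\,d\mu(z),\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).$$
We study noisy iterative algorithms of the form
$$W_t=\mathsf{Proj}_{\mathcal W}\Big(W_{t-1}-\frac{\eta_t}{b}\sum_{i\in\mathcal B_{j(t)}}g(W_{t-1},Z_i)-\sigma_tN_t\Big).\tag{1}$$
Here $\mathcal B_1,\dots,\mathcal B_m$ are disjoint mini-batches of size $b=n/m$, the update direction satisfies $\|g\|\le K$, and the $N_t$ are independent standard Gaussian vectors. Three quantities describe the noise level:
$$\epsilon\triangleq\max_t\frac{\eta_tK}{b\sigma_t},\qquad R\triangleq b\epsilon^2,\qquad \gamma\triangleq\sqrt{R/n}=\epsilon/\sqrt m .$$
In differential privacy, $1/\epsilon$ is called the noise multiplier.

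Wang, Gao, and Calmon (2022) bounded the expected generalization gap of such algorithms. In their Section 5.2, they propose that a federated client without hold-out data monitor the global model $W$ through its training loss, corrected by a generalization bound. Such a client also knows its gradients and the noise it injected. This suggests the question of this paper: *how accurately can the client estimate $L_\mu(W)$ if it uses everything it has seen?*

The answer depends on the number of passes $k$. For $\epsilon\le1$ and $1\le R\le n^{(k+1)/(k+2)}$, we show that the minimax error satisfies
$$\mathcal E_k\ \asymp_k\ \frac{R^{k/(2k+2)}}{\sqrt n}=\gamma\,R^{-1/(2k+2)}.\tag{2}$$
The upper restriction on $R$ holds for every $k$ when $b\le n^{2/3}$. For larger $R$, our upper bound is $\gamma^2$, the square of the worst-case gap, and we do not prove that it is tight.

| Method | Worst-case error | For $b=\sqrt n$, $\epsilon=1$ |
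|---|---|---|
| Guarantee of Wang et al. (2022), large domain | $\epsilon$ | $1$ |
| Training loss with the best gradient-based correction | $R^{1/2}/\sqrt n$ | $n^{-1/4}$ |
| Optimal estimator, two passes | $R^{1/3}/\sqrt n$ | $n^{-1/3}$ |
| Optimal estimator, one pass | $R^{1/4}/\sqrt n$ | $n^{-3/8}$ |
| Independent test set of size $n$ | $1/\sqrt n$ | $n^{-1/2}$ |

Our estimator starts from likelihood-ratio weights, which remove a data point from the history in distribution. These weights eliminate the overfitting bias. However, the points of a batch share one noise vector, so the weights add fluctuations as large as that bias. The fluctuations come from functions that the gradients have probed heavily. We therefore split the loss into $k+1$ parts by kernel ridge regression. Each part is reweighted only for the passes before it became heavily probed.

The lower bound is a binary classification problem. In each pass, the server samples a second explanation of the client's releases and merges the disagreements with the truth into fewer unknown signs. After $k$ passes, a single sign carries a constant fraction of the original uncertainty.

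### 1.1 Related Works

Information-theoretic bounds for noisy iterative algorithms were developed by Pensia et al. (2018), Negrea et al. (2019), Bu et al. (2020), and Wang et al. (2022). Recent extensions treat unbounded domains (Lee et al., 2026) and max-information (Lampert et al., 2026). For independently sampled batches, stability arguments give the order $\gamma\sqrt k$ under conditions on the step size or noise (Mou et al., 2018; Li et al., 2020; Banerjee et al., 2022). Random allocation yields a similar gain in privacy (Feldman and Shenfeld, 2025). Proposition 4 shows that no gradient-based bound can be smaller than order $\gamma$ in the worst case, whereas (2) is polynomially smaller.

The risk along a gradient trajectory can be estimated in high-dimensional regression models under assumptions on the design (Patil et al., 2024; Tan and Bellec, 2024; Han and Xu, 2024). We use the injected noise in place of such assumptions. Our weights are a version of importance-sampling cross-validation (Gelfand et al., 1992). Combining them with regressions follows the sequential doubly robust estimators of Bang and Robins (2005) and Jiang and Li (2016). To our knowledge, the choice of regressions, the rate (2), and its lower bound are new.

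In adaptive data analysis, Jung et al. (2020) study the law of the sample given the transcript, as we do. Gribelyuk et al. (2026) use the existence of weights that undo this conditioning to analyze a new mechanism. In our problem the mechanism is fixed, and only the final estimate may be chosen. Like Hardt and Ullman (2014), our lower bound allows the party that chooses the queries to know $\mu$. See Elder (2016) for a discussion of this asymmetry.

## 2 Preliminaries

### 2.1 Notations

We write $\pi F=\int F\,d\pi$ for a measure $\pi$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a real random variable. Tensors carry the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The relation $A\lesssim B$ means $A\le C^kB$ for an absolute constant $C$. Data spaces are standard Borel, Hilbert spaces are separable, and all maps are measurable.

Applying Cauchy–Schwarz to each coordinate of $B$ gives, for Hilbert-valued functions $A$ and $B$,
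$$\|\pi(A\otimes B)\|^2\le\|\pi(A\otimes A)\|_{\rm op}\;\pi\|B\|^2.\tag{3}$$

### 2.2 The Monitoring Problem

We describe training from the viewpoint of the owner of $S$. A seed $U$, independent of $S$ and the noise, collects all outside inputs, such as the data of other clients. Its law may depend on $\mu$. At time $t$ the owner releases
$$Y_t=\sum_{i\in\mathcal B_{j(t)}}\theta_t(Z_i)+N_t,\qquad N_t\sim N(0,\mathbf I_d).\tag{4}$$
The function $\theta_t$ is determined by the history $H_{t-1}=(U,Y_1,\dots,Y_{t-1})$. The output $W$ is determined by $H_T$, and we put $\varphi\triangleq\ell(W,\cdot)$. We call this a *protocol*. The recursion (1) is the case $\theta_t=\frac{\eta_t}{b\sigma_t}g(W_{t-1},\cdot)$.

**Assumption 1 (Fixed Batches).** There are $k$ passes, and each visits every batch once in a prespecified order. Thus $T=mk$. Batch $j$ is used for the $r$-th time at time $t(j,r)$, and we set $t(j,k+1)=T+1$.

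**Assumption 2 (Bounded Updates).** For all $t$ and $z$, $\|\theta_t(z)\|\le\epsilon$, where $0<\epsilon\le1$.

A *monitor* $\hat L$ is computed from $S$, the noise vectors, and the functions $\theta_1,\dots,\theta_T,\varphi$. It sees neither $\mu$ nor $U$. The minimax error is
$$\mathcal E_k\triangleq\inf_{\hat L}\sup\ \mathbb E\,|\hat L-L_\mu(W)|.$$
The supremum is over data spaces, dimensions, distributions, and protocols with the given $n,b,\epsilon,k$. The target is the risk of the model that was actually produced.

## 3 Properties of Adaptive Gaussian Channels

We begin with the standard formula for a Gaussian shift.

**Lemma 1.** *Let $a_t$ be determined by $(S,H_{t-1})$, with $\sum_t\|a_t\|^2\le A$. Then*
$$\Lambda_t=\exp\sum_{t'\le t}\big(\langle a_{t'},N_{t'}\rangle-\tfrac12\|a_{t'}\|^2\big)$$
*is a martingale for the filtration $\sigma(S,H_t)$. It satisfies $\mathbb E\Lambda_t^p\le e^{p(p-1)A/2}$ for $p\notin(0,1)$. Reweighting by $\Lambda_T$ gives the law of $(S,H_T)$ obtained by adding $a_t$ to the right side of (4).*

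*Proof.* Each factor is the ratio of the two conditional densities of $Y_t$. Its conditional $p$-th moment is $e^{p(p-1)\|a_t\|^2/2}$. ∎

Call the first $b_0$ points of every batch *pilot points*. There are $n_0=mb_0$ of them, and $\hat\mu$ denotes their empirical measure. Let $\mathcal A_j$ contain the remaining indices of $\mathcal B_j$. This split is made after training, which uses all the points.

A *variant* of a protocol multiplies the non-pilot terms in (4) by fixed coefficients in $\{-1,0,1\}$, which may depend on $t$ and $i$. For a nonnegative function of $(S,H_T)$, let $\mathbb E^*$ denote its largest expectation over all variants.

Stack the first $r$ update maps of batch $j$ into $\Theta_{j,r}=(\theta_{t(j,1)},\dots,\theta_{t(j,r)})$, and the corresponding noise vectors into $N_{j,r}$. For $i\in\mathcal A_j$, define
$$\omega_{i,r}=\exp\big(-\langle\Theta_{j,r}(Z_i),N_{j,r}\rangle-\tfrac12\|\Theta_{j,r}(Z_i)\|^2\big),\qquad \nu_{j,r}=\frac1{|\mathcal A_j|}\sum_{i\in\mathcal A_j}\omega_{i,r}\,\delta_{Z_i},$$
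with $\omega_{i,0}=1$. By Lemma 1, the weight $\omega_{i,r}$ deletes $Z_i$ from the first $r$ passes.

Let $\kappa=e^{k\epsilon^2}-1\lesssim\epsilon^2$. For $r\ge1$, define the kernel
$$\mathsf k_{j,r}(z,z')=\frac12+\frac{\exp\langle\Theta_{j,r}(z),\Theta_{j,r}(z')\rangle-1}{2\kappa}.$$
Its feature map $\Phi_{j,r}=\big(2^{-1/2},(\Theta_{j,r}^{\otimes p}/\sqrt{2\kappa\,p!})_{p\ge1}\big)$ has norm at most $1$. Because the first coordinate is constant, every signed measure $\pi$ satisfies
$$\|\pi F\|\le\sqrt2\,\|\pi(F\otimes\Phi_{j,r})\|.\tag{5}$$
We also set $\Phi_{j,0}=0$. Our first property identifies the functions on which the weights fluctuate.

**Lemma 2.** *Let $b_0\le b/2$ and $0\le r\le k$. For each $j$, let $F_j$ be a Euclidean-valued function determined by $H_{t(j,r+1)-1}$ and the pilot points, with $\|F_j\|\le B$. Then*
$$\mathbb E\Big\|\frac1m\sum_j\nu_{j,r}(F_j-\mu F_j)\Big\|^2\lesssim\frac{B^2}n+\gamma^2\max_j\mathbb E^*\|\mu(F_j\otimes\Phi_{j,r})\|^2 .$$

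*Proof.* Put $\bar F_j=F_j-\mu F_j$ and $\zeta_j=\nu_{j,r}\bar F_j$. Let $\mathcal F_j$ be generated by $H_{t(j,r+1)-1}$ and $(Z_i)_{i\notin\mathcal A_j}$.

Fix $i\in\mathcal A_j$. Once $Z_i$ is deleted from the first $r$ passes, it has law $\mu$ and is independent of $\mathcal F_j$. Hence $\mathbb E[V\omega_{i,r}\bar F_j(Z_i)]=0$ for every bounded $\mathcal F_j$-measurable $V$, and so $\mathbb E[\zeta_j\mid\mathcal F_j]=0$.

If $j'\ne j$ and $t(j',r+1)\le t(j,r+1)$, then $\zeta_{j'}$ is $\mathcal F_j$-measurable. Indeed, $N_{j',r}$ can be recovered from the releases and batch $j'$. The $\zeta_j$ are therefore orthogonal.

Now expand $\mathbb E\|\zeta_j\|^2$. By Lemma 1, the diagonal terms contribute at most $4B^2e^k/|\mathcal A_j|$. For distinct $i,i'\in\mathcal A_j$,
$$\omega_{i,r}\,\omega_{i',r}=\omega_{ii'}\exp\langle\Theta_{j,r}(Z_i),\Theta_{j,r}(Z_{i'})\rangle,$$
where $\omega_{ii'}$ is the density that deletes both points from the first $r$ passes. In that variant, $(Z_i,Z_{i'})\sim\mu\otimes\mu$ is independent of $\mathcal F_j$. Since $\mu\bar F_j=0$, the cross term equals the expectation of $2\kappa\|\mu(\bar F_j\otimes\Phi_{j,r})\|^2$ in that variant. By (5),
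$$\|\mu(\bar F_j\otimes\Phi_{j,r})\|\le(1+\sqrt2)\,\|\mu(F_j\otimes\Phi_{j,r})\|.$$
Summing over $j$ and using $\kappa/m\lesssim\gamma^2$ completes the proof. ∎

The second property concerns the unweighted pilot points. Although they took part in training, they are accurate enough for fitting regressions.

**Lemma 3.** *Let $1\le b_0\le b$. Let $\Phi$ and $\Psi$ be Hilbert-valued functions determined by $H_T$, with $\|\Phi\|\le1$ and $\|\Psi\|^2\le M$. Put $\hat C=\hat\mu(\Psi\otimes\Psi)$. Then*
$$\mathbb E^*\|(\hat\mu-\mu)\Phi\|^2\lesssim\frac1{n_0}+\gamma^2,\tag{6}$$
$$\mathbb E^*\big\|(I+\hat C)^{-1/2}(\hat\mu-\mu)(\Psi\otimes\Phi)\big\|^2\lesssim\frac M{n_0}+\gamma^2\Big(1+\frac{M\log(2n_0)}{n_0}\Big).\tag{7}$$

*Proof.* See Appendix A.1.

## 4 Minimax Rates for Noisy Iterative Algorithms

We first record what generalization bounds can achieve.

**Proposition 4.** *Every protocol satisfies $\mathbb E|L_S(W)-L_\mu(W)|\lesssim n^{-1/2}+\gamma$. Conversely, let $\Delta$ be any correction computed from $\mu$, $S$, the noise, and $\theta_1,\dots,\theta_T$. Then $\mathbb E|L_S(W)+\Delta-L_\mu(W)|\ge\gamma/6$ for some protocol.*

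*Proof.* See Appendix B.1.

The weights alone do not overcome this barrier. Take $k=1$, $Z$ uniform on $\{0,1\}$, $\theta_t(z)=\epsilon z$, and $\varphi(z)=z$. Conditioning on $S$ shows that $\frac1m\sum_j\nu_{j,1}\varphi$ has variance at least $(e^{\epsilon^2}-1)/(4m)\ge\gamma^2/4$.

We now define our monitor. If $R\le1$, it returns $L_S(W)$. Otherwise $b\ge2$, and we set
$$b_0=\lfloor b/2\rfloor,\qquad\rho=\min\{R^{1/(k+1)},\,n/R\},\qquad \mathsf K_{j,r}=\sum_{l=1}^r\rho^{k+1-l}\,\mathsf k_{j,l}.$$
For $1\le r\le k$, fit the final loss on the pilot points by kernel ridge regression:
$$f_{j,r}=\arg\min_f\ \hat\mu(\varphi-f)^2+\|f\|_{\mathsf K_{j,r}}^2 .$$
With $f_{j,0}=0$ and $f_{j,k+1}=\varphi$, the monitor is
$$\hat L=\frac1m\sum_{j=1}^m\sum_{r=0}^k\nu_{j,r}\,(f_{j,r+1}-f_{j,r}).\tag{8}$$
Writing $M=k\rho^k$, the choice of $\rho\ge1$ ensures
$$\frac Mn\lesssim\frac{\gamma^2}\rho,\qquad\gamma^2\le\frac1\rho,\qquad M\le k\,n^{k/(k+2)}.\tag{9}$$

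The fits depend on $\varphi$, which is known only at the end of training. This dependence is linear, so we can separate it from the rest. Let $\mathcal V=\mathbb R^{n_0}$ with inner product $\langle u,v\rangle=\frac1{n_0}\sum_iu_iv_i$. Identify a function with its vector of pilot values, so that $\|\varphi\|_{\mathcal V}\le1$. Let $\mathbf K_{j,r}$ be the pilot Gram matrix of $\mathsf K_{j,r}$ divided by $n_0$. Then
$$f_{j,r}(z)=\langle G_{j,r}(z),\varphi\rangle,\qquad G_{j,r}(z)=(I+\mathbf K_{j,r})^{-1}\big(\mathsf K_{j,r}(Z_i,z)\big)_i\in\mathcal V .$$
The function $G_{j,r}$ is determined by $H_{t(j,r)-1}$ and the pilot points. Put $G_{j,0}=0$.

**Lemma 5.** *We have $\|G_{j,r}\|^2\le M$ everywhere. Moreover, each of the following is $\lesssim1/\rho$:*

1. *$\mathbb E^*\|\mu((G_{j,r+1}-G_{j,r})\otimes\Phi_{j,r})\|^2$ for $0\le r<k$;*
2. *$\mathbb E^*\|\mu((\varphi-f_{j,k})\Phi_{j,k})\|^2$;*
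3. *$\mathbb E^*\|\mathbf 1-\mu G_{j,r}\|^2$ for $1\le r\le k$.*

*Proof.* See Appendix B.2.

Lemmas 2, 3, and 5 give the first half of our main result. Let $\bar R=\max\{1,R\}$.

**Theorem 6.** *Under Assumptions 1 and 2, the monitor above satisfies*
$$\mathbb E|\hat L-L_\mu(W)|\lesssim\frac{\bar R^{k/(2k+2)}}{\sqrt n}+\frac Rn .$$

*Proof.* Proposition 4 covers $R\le1$. For $R>1$, the larger term on the right equals $\gamma/\sqrt\rho$, so we bound the error by this quantity.

Put $h_{j,r}=f_{j,r+1}-f_{j,r}$ and $\Delta_{j,r}=\nu_{j,r}1-\nu_{j,r-1}1$. We have $\sum_rh_{j,r}=\varphi$ and $\nu_{j,0}1=1$. Summation by parts gives
$$\hat L-\mu\varphi=\sum_{r=0}^k\frac1m\sum_j\nu_{j,r}(h_{j,r}-\mu h_{j,r})+\sum_{r=1}^k\frac1m\sum_j\Delta_{j,r}\,\mu(\varphi-f_{j,r}).\tag{10}$$

*The first sum.* For $r<k$, let $F_j=G_{j,r+1}-G_{j,r}$. The $r$-th term equals
$$\Big\langle\frac1m\sum_j\nu_{j,r}(F_j-\mu F_j),\ \varphi\Big\rangle .$$
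These $F_j$ satisfy the hypotheses of Lemma 2 with $B=2\sqrt M$. For $r=k$, apply Lemma 2 directly to $F_j=\varphi-f_{j,k}$, with $B=1+\sqrt M$. By Lemma 5 and (9), every term has second moment $\lesssim M/n+\gamma^2/\rho\lesssim\gamma^2/\rho$.

*The second sum.* Fix $r$ and let $u_j=\mathbf 1-\mu G_{j,r}$. Then
$$\mu(\varphi-f_{j,r})=(\mu-\hat\mu)\varphi+\langle u_j,\varphi\rangle .$$
Given $(S,H_{t(j,r)-1})$, the vector $u_j$ is fixed and $\Delta_{j,r}$ has mean zero. By Jensen's inequality, the conditional second moment of $\Delta_{j,r}$ is at most
$$\frac{2\epsilon^2}{|\mathcal A_j|}\sum_{i\in\mathcal A_j}\omega_{i,r-1}^2 .$$
By Lemma 1, $\omega_{i,r-1}^2$ is at most $e^k$ times the density of the variant that gives $Z_i$ the coefficient $-1$ in the first $r-1$ passes. Orthogonality of martingale differences and Lemma 5 now yield
$$\mathbb E\Big(\frac1m\sum_j\Delta_{j,r}\Big)^2\lesssim\gamma^2,\qquad\mathbb E\Big\|\frac1m\sum_j\Delta_{j,r}u_j\Big\|^2\lesssim\frac{\gamma^2}\rho .$$
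Also $\|(\mu-\hat\mu)\varphi\|_2\lesssim\gamma$, by (6) and $R>1$. By Cauchy–Schwarz, the $r$-th term has mean absolute value $\lesssim\gamma^2+\gamma/\sqrt\rho$. This is at most $2\gamma/\sqrt\rho$ by (9). ∎

The second half shows that the exponent cannot be improved.

**Theorem 7.** *For every integer $0\le l\le k$,*
$$\mathcal E_k\ge\frac{85^{-l}}{60}\cdot\frac{\bar R^{l/(2l+2)}}{\sqrt n}.$$
*The bound holds already for binary classification with the 0-1 loss.*

*Proof.* See Appendix B.3.

Taking $l=k$ proves (2), because the first term in Theorem 6 dominates when $R\le n^{(k+1)/(k+2)}$. Taking $l=\lceil\sqrt{\log R}\rceil$ shows that a slowly growing number of passes removes the polynomial gain over $\gamma$.

**Corollary 8.** *If $R\ge1$ and $k\ge\sqrt{\log R}$, then $\mathcal E_k\ge c\,\gamma\,e^{-5\sqrt{\log R}}$ for an absolute constant $c>0$.*

**Remark 9.** For $k=1$, the hard instance is the recursion (1) with a linear surrogate loss, followed by a randomized output map. For $k\ge2$, a server changes the update direction between passes. In both cases these rules use knowledge of $\mu$, and the monitor sees only their outcomes. Theorem 7 does not cover a learner that can inspect and rerun the entire pipeline. Theorem 6 holds in either situation.

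## 5 Applications

### 5.1 Differentially Private SGD (DP-SGD)

With noise multiplier $\varsigma\ge1$, we have $R=b/\varsigma^2$. In the range of (2), the used training data are worth a test set of order $n/R^{k/(k+1)}$ points. The training loss is worth only order $n/R$ points in the worst case.

This also tells the learner when to reserve data in advance. Up to constants depending on $k$, a hold-out set beats every monitor in the worst case once its size exceeds $n/R^{k/(k+1)}$.

### 5.2 Federated Learning (FL)

In Algorithm 1 of Wang et al. (2022), a client draws $b$ fresh points at each local step and adds standard Gaussian noise to their average gradient. Fix the participation schedule, and place the initialization and all other clients' data and noise in $U$. The client's run is then a protocol with $k=1$ and $\epsilon=K/b$. Theorem 6 gives the following.

**Proposition 10.** *Suppose $K\le b$. A client with $n$ training points can estimate the risk of the final global model on its own distribution with mean absolute error at most*
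$$C\Big(\frac{(1+K^2/b)^{1/4}}{\sqrt n}+\frac{K^2}{bn}\Big).$$

The constant is independent of the number of clients, their distributions, the number of local steps, and the dimension. The computation is local. It needs the stored noise, the pilot gradients at past iterates, and one ridge regression per step. The estimate is not itself differentially private.

### 5.3 Stochastic Gradient Langevin Dynamics (SGLD)

At inverse temperature $\beta_t$, we have $\sigma_t=\sqrt{2\eta_t/\beta_t}$ and therefore $R=\max_t\beta_t\eta_tK^2/(2b)$. Theorem 6 applies whenever $R\le b$, and the output may be any function of the iterates. Its proof does not require the batches to be arranged in passes. Any fixed order that uses each batch $k$ times is allowed.

## 6 Conclusion

The training run of a noisy iterative algorithm reveals more about the population risk than a generalization bound can express. For mini-batches of size up to $n^{2/3}$ and noise multiplier at least one, we determined the best possible accuracy for every fixed number of passes.

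The exact rate for $R>n^{(k+1)/(k+2)}$ remains open. So do upper bounds for non-Gaussian noise and for batches that are re-formed between passes. We have not optimized the constants or tested the estimator numerically.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3

Fix any variant, and let $N_t$ denote its noise. We use two published inequalities.

- A real martingale with increments $D_t$ satisfies $\|\sum_tD_t\|_8^2\le C\sum_t\|D_t\|_8^2$. This follows from Burkholder (1973) and Minkowski's inequality.
- For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3).

*Step 1: conditional laws.* List the pilot points batch by batch as $Z_{(1)},\dots,Z_{(n_0)}$. Let $\mathcal G_l=\sigma(H_T,Z_{(1)},\dots,Z_{(l)})$. Let $\tilde\mu$ be the average over $l$ of the conditional law of $Z_{(l)}$ given $\mathcal G_{l-1}$. If $F$ is determined by $H_T$ and $\|F\|\le B$, martingale orthogonality gives
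$$\mathbb E\|(\hat\mu-\tilde\mu)F\|^2\le B^2/n_0.\tag{11}$$

Given $H_T$, all the functions $\theta_t$ are fixed. The conditional density of $S$ with respect to $\mu^{\otimes n}$ is proportional to a product of positive Gaussian likelihoods, each involving one batch. Hence the batches are conditionally independent.

Let $Z_{j,a}$ be the $a$-th point of batch $j$, where $a\le b_0$. Replacing it by $z$ multiplies this density by a factor $\Lambda^{j,a}(z)$. This factor is the variable $\Lambda_T$ of Lemma 1 for the shifts $\theta_t(z)-\theta_t(Z_{j,a})$ at the $k$ uses of batch $j$.

Let $\mathcal D_a$ be generated by $H_T$ and the first $a-1$ points of every batch. Integrating out the other points shows that $\mathbb E[\Lambda^{j,a}(z)\mid\mathcal D_a]$ is the conditional density of $Z_{j,a}$ given $\mathcal D_a$. By conditional independence, it is also the density given $H_T$ and the predecessors of $Z_{j,a}$ in our list. Therefore
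$$\tilde p(z)\triangleq\frac{d\tilde\mu}{d\mu}(z)=\frac1{b_0}\sum_{a=1}^{b_0}\mathbb E\Big[\frac1m\sum_j\Lambda^{j,a}(z)\,\Big|\,\mathcal D_a\Big].$$

*Step 2: $\tilde\mu$ is close to $\mu$.* Fix $a$ and $z$. The variable $\frac1m\sum_j(\Lambda^{j,a}(z)-1)$ is the endpoint of a martingale with $mk$ increments. Each increment involves one batch and has $L^8$ norm $\lesssim\epsilon/m$. This follows from Lemma 1 and the bound $\|e^{\langle v,N\rangle-\|v\|^2/2}-1\|_8\le C\|v\|$ for $\|v\|\le2$.

Burkholder's and Jensen's inequalities give $\|\tilde p(z)-1\|_8\lesssim\gamma$. Jensen's inequality and Lemma 1 also give $\mathbb E\,\tilde p(z)^{-4}\lesssim1$. Thus the divergence $\mathsf X\triangleq\mathrm D_{\chi^2}(\mu\|\tilde\mu)=\mu\big((\tilde p-1)^2/\tilde p\big)$ satisfies
$$\mathbb E\mathsf X^2\le\int\mathbb E\big[(\tilde p-1)^4\,\tilde p^{-2}\big]d\mu\lesssim\gamma^4.\tag{12}$$
Since $\|(\mu-\tilde\mu)\Phi\|^2\le\mathsf X$, inequality (6) follows from (11) and (12).

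*Step 3: comparison of covariances.* Put $\tilde C=\tilde\mu(\Psi\otimes\Psi)$ and
$$X_l=\frac{\Psi(Z_{(l)})^{\otimes2}}M,\qquad D=\sum_l\Big(\tfrac12\mathbb E[X_l\mid\mathcal G_{l-1}]-X_l\Big)=\frac{n_0}M\Big(\frac{\tilde C}2-\hat C\Big).$$
Let $V=\max\{0,\sup_{\|x\|=1}\langle x,Dx\rangle\}$. We remove the dimension from the matrix Chernoff argument as in Minsker (2017).

Suppose first that the space is finite dimensional. Since $0\preceq X_l\preceq I$, we have $e^{-X_l}\preceq I-X_l/2$. Hence
$$\log\mathbb E[e^{-X_l}\mid\mathcal G_{l-1}]\preceq-\tfrac12\mathbb E[X_l\mid\mathcal G_{l-1}].$$
Iterating the trace inequality gives $\mathbb E\operatorname{tr}e^D\le\operatorname{tr}I$. Because $e^x-1-x\ge0$ and $\operatorname{tr}X_l\le1$,
$$\mathbb E[e^V-1-V]\le\mathbb E\operatorname{tr}(e^D-I-D)\le-\mathbb E\operatorname{tr}D\le n_0 .$$
In infinite dimension, truncate $\Psi$ to finitely many coordinates and use monotone convergence. In either case $\mathbb Ee^V\le2(n_0+1)$, so $\|V\|_2\le C\log(2n_0)$. By the definition of $V$,
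$$\tilde C\preceq2\hat C+\frac{2MV}{n_0}I.$$

*Step 4.* Apply (3) with $\pi=\tilde\mu$, $A=(I+\hat C)^{-1/2}\Psi$, and $B=(1/\tilde p-1)\Phi$. This gives
$$\big\|(I+\hat C)^{-1/2}(\mu-\tilde\mu)(\Psi\otimes\Phi)\big\|^2\le\Big(2+\frac{2MV}{n_0}\Big)\mathsf X .$$
Take expectations, using Cauchy–Schwarz and (12). Combining the result with (11) for $F=\Psi\otimes\Phi$ proves (7). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4

The upper bound is (6) with $b_0=b$.

For the converse we adapt the boosting attack of Blum and Hardt (2015). Let $z=(x,y)$ be uniform on $\{1,\dots,2n\}\times\{\pm1\}$, and use the 0-1 loss. Take $\theta_t(x,y)=\epsilon ye_x$ in the first pass and $\theta_t=0$ afterwards. Put $X_x=\sum_{i:x_i=x}y_i$. The releases of the first pass sum to $\epsilon X+\sqrt m\,\xi$, where $\xi$ is standard Gaussian. Let $W$ be the vector of signs of this sum.

The gap of $W$ is $\frac1{2n}\sum_xX_xW_x$. Each summand has nonnegative mean given $S$. If $|X_x|=1$, that mean is $\mathbb P(|\xi_x|\le\gamma)\ge2\gamma/3$. On average, at least $n/2$ values of $x$ occur exactly once. So the expected gap is at least $\gamma/6$.

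The output $-W$ has the opposite gap and the same correction $\Delta$. By the triangle inequality, one of the two outputs has mean absolute error at least $\gamma/6$. ∎

### B.2 Proof of Lemma 5

We drop the index $j$ and put $\lambda_r=\rho^{r-k-1}$. The kernel $\mathsf K_r$ has feature map $\Psi_r=(\Phi_l/\sqrt{\lambda_l})_{1\le l\le r}$, with $\|\Psi_r\|^2\le M$.

Define $J_ra=(\langle a,\Psi_r(Z_i)\rangle)_i\in\mathcal V$. Then $J_rJ_r^*=\mathbf K_r$ and $J_r^*J_r=\hat C_r\triangleq\hat\mu(\Psi_r\otimes\Psi_r)$. Hence
$$G_r=J_r(I+\hat C_r)^{-1}\Psi_r,\qquad\|J_r(I+\hat C_r)^{-1/2}\|_{\rm op}\le1 .$$
This gives $\|G_r\|^2\le M$. Together with (7), (9), and $n_0\ge n/3$, it also gives
$$\mathbb E^*\|(\mu-\hat\mu)(G_r\otimes\Phi_l)\|^2\lesssim\gamma^2\le1/\rho\qquad\text{for all }r,l\le k.\tag{13}$$
By (13), (5), and (6) applied to $\varphi\Phi_k$, it suffices to prove the three claims with $\hat\mu$ in place of $\mu$. These versions hold deterministically.

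Let $\mathbf k_r$ be the normalized pilot Gram matrix of $\mathsf k_r$, and let $Q_r=(I+\mathbf K_r)^{-1}$. For $v\in\mathcal V$, the function $\langle G_r,v\rangle$ has pilot values $(I-Q_r)v$. Moreover,
$$\|\hat\mu(v\Phi_r)\|^2=\langle v,\mathbf k_rv\rangle,\qquad\mathbf k_r\preceq\lambda_rQ_r^{-1},\qquad\operatorname{tr}\mathbf k_r\le1 .$$
It follows that
$$\big\|\hat\mu\big((v-\langle G_r,v\rangle)\Phi_r\big)\big\|^2=\langle Q_rv,\mathbf k_rQ_rv\rangle\le\lambda_r\|v\|^2\le\|v\|^2/\rho .$$
Taking $v=\varphi$ and $r=k$ proves claim 2. By (5), the same inequality gives $|\langle\mathbf 1-\hat\mu G_r,v\rangle|\le\sqrt{2/\rho}\,\|v\|$ for all $v$, which proves claim 3.

Claim 1 is trivial for $r=0$. For $r\ge1$, let $D=Q_r-Q_{r+1}=Q_r\mathbf k_{r+1}Q_{r+1}/\lambda_{r+1}$. Since $0\preceq D\preceq Q_r$, we have $DQ_r^{-1}D\preceq D$. Summing over an orthonormal basis of $\mathcal V$,
$$\big\|\hat\mu\big((G_{r+1}-G_r)\otimes\Phi_r\big)\big\|^2=\operatorname{tr}(D\mathbf k_rD)\le\lambda_r\operatorname{tr}D\le\frac{\lambda_r}{\lambda_{r+1}}=\frac1\rho .\qquad∎$$

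### B.3 Proof of Theorem 7

We use the first $l$ passes and set $\theta_t=0$ afterwards. If $R<1$, the case $l=0$ implies all the others, so we assume $R\ge1$ whenever $l\ge1$.

*Step 1: the prior.* Put
$$q=\lfloor\bar R^{1/(l+1)}\rfloor,\qquad d=q^l\le n,\qquad a=\tfrac14\sqrt{d/n},\qquad\delta=\tanh a\ge\tfrac15\sqrt{d/n}.$$
Draw $\mathbf s$ uniformly from $\{\pm1\}^d$. On $\{1,\dots,d\}\times\{\pm1\}$, let
$$\mu_{\mathbf s}(x,y)=\frac{1+\delta s_xy}{2d}=\frac{e^{as_xy}}{2d\cosh a}.$$
A classifier $w\in\{\pm1\}^d$ has risk $\frac12-\frac\delta{2d}\langle\mathbf s,w\rangle$. The seed $U$ contains $\mathbf s$ and the server's coins. For each fixed $\mathbf s$, the construction below is a protocol, so it suffices to bound the Bayes risk.

*Step 2: an invariant.* Arrange $1,\dots,d$ as the leaves of a complete $q$-ary tree of height $l$. After $r$ passes, each node $v$ of height $r$ carries three objects:

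- a public pattern $u_v\in\{-1,0,1\}^d$, supported on the leaves below $v$;
- a public offset $c_v\in\mathbb R$;
- a secret sign $s_v$.

Let $X_x=\sum_{i:x_i=x}y_i$ and $h_v=a\langle u_v,X\rangle+c_v$. The *view* consists of $S$, the noise so far, and everything the server has announced. At the end it will determine all inputs of the monitor. We maintain two properties.

**(I1)** The view determines $\mathbf s-\sum_vs_vu_v$.

**(I2)** Given the view, the signs $s_v$ are independent, with probabilities proportional to $e^{s_vh_v}$.

By Bayes' rule, both hold at the leaves with $u_x=e_x$ and $c_x=0$.

*Step 3: one pass.* Assign distinct basis vectors $e_v\in\mathbb R^d$ to the nodes of height $r$. Throughout pass $r+1$, use
$$\theta_t(x,y)=\epsilon\,y\,u_{v,x}\,e_v,$$
where $v$ is the ancestor of $x$ at height $r$. Coordinate $v$ of the sum of the releases is $\epsilon\langle u_v,X\rangle+\sqrt m\,\xi_v$. The $\xi_v$ are standard Gaussians, independent of each other and of the past, so revealing the noise preserves (I2). The server can compute
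$$\hat h_v=h_v+\tau\xi_v,\qquad\tau=\frac{a\sqrt m}\epsilon,\qquad q\tau^2=\frac{q^{l+1}}{16R}\le\frac1{16}.$$

Next the server draws independent signs $s_v'$ with probabilities proportional to $e^{s_v'\hat h_v}$. It also draws a fresh uniform sign $s_p$ for each node $p$ of height $r+1$. For each child $v$ of $p$, it announces
$$\alpha_v=\frac{s_v+s_v'}2,\qquad\pi_v=s_p\,\frac{s_v-s_v'}2 .$$
Thus $s_v=\alpha_v+s_p\pi_v$ and $s_v'=\alpha_v-s_p\pi_v$. With sums over the children of $p$, define
$$u_p=\sum_v\pi_vu_v,\qquad c_p=\sum_v\pi_v(c_v-\hat h_v).$$
Property (I1) persists because $\sum_vs_vu_v=\sum_v\alpha_vu_v+s_pu_p$.

The map from $((s_v,s_v')_v,s_p)$ to $((\alpha_v,\pi_v)_v,s_p)$ is injective, and every announcement is compatible with both values of $s_p$. Given the view just before the announcement, an outcome has probability proportional to
$$\exp\sum_v(s_vh_v+s_v'\hat h_v)=\exp\Big(\sum_v\alpha_v(h_v+\hat h_v)+s_p\sum_v\pi_v(h_v-\hat h_v)\Big).$$
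Different parents are conditionally independent. The coefficient of $s_p$ is
$$\sum_v\pi_v(h_v-\hat h_v)=h_p=-\tau\sum_v\pi_v\xi_v.\tag{14}$$
So (I2) also persists.

*Step 4: many leaves survive.* Call a leaf $x$ *alive* at height $r$ if its ancestor $v$ at that height has $u_{v,x}\ne0$ and $|h_v|\le1$. At height zero,
$$\mathbb Eh_x^2\le a^2\Big(\frac nd+\frac{n^2\delta^2}{d^2}\Big)\le\frac1{16}+\frac1{256}<\frac18 .$$
Each leaf is therefore initially alive with probability at least $7/8$.

Condition on everything before a pass, including the secret signs. Suppose $x$ is alive, with ancestor $v$ whose parent is $p$. For the children $v'$ of $p$, the pairs $(\xi_{v'},s'_{v'})$ are independent. Put $D_{v'}=\frac12(s_{v'}-s'_{v'})\xi_{v'}$. By (14), $|h_p|=\tau|\sum_{v'}D_{v'}|$. We have $\mathbb ED_{v'}^2\le1$, and since $\tanh$ is 1-Lipschitz,
$$|\mathbb ED_{v'}|=\tfrac12\big|\mathbb E[\xi_{v'}\tanh(h_{v'}+\tau\xi_{v'})]\big|\le\tau/2 .$$
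Consequently,
$$\mathbb E\Big(\tau\sum_{v'\ne v}D_{v'}\Big)^2\le q\tau^2+\frac{q^2\tau^4}4\le\frac18 .$$
With probability at least $1/2$, the siblings of $v$ thus contribute at most $1/2$ to $|h_p|$.

Independently, $\tau|\xi_v|\le1/2$ with probability at least $3/4$. On that event $|\hat h_v|\le3/2$, so $s_v'\ne s_v$ with conditional probability at least $1/(1+e^3)>1/22$. These three events together keep $x$ alive. Their joint probability is at least $3/176>1/60$.

Let $u$ and $h$ belong to the root, and let $|u|$ be the size of the support of $u$. Summing over the leaves gives
$$\mathbb E\big[\,|u|\,\mathbb I_{|h|\le1}\big]\ge\tfrac78\,60^{-l}\,d.\tag{15}$$

*Step 5: the output.* The server outputs $W_x=u_x$ on the support of $u$, and $W_x=1$ elsewhere. By (I1), given the view, the risk of $W$ takes two values at distance $\delta|u|/d$, according to the sign at the root. By (I2), if $|h|\le1$, each sign has probability at least $1/(1+e^2)>1/9$.

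On this event, every monitor has conditional mean absolute error at least $\delta|u|/(9d)$. Using (15) and $q\ge\frac12\bar R^{1/(l+1)}$, the Bayes risk is at least
$$\frac7{360}\,60^{-l}\sqrt{\frac dn}\ \ge\ \frac{(60\sqrt2)^{-l}}{60}\cdot\frac{\bar R^{l/(2l+2)}}{\sqrt n}.$$
Since $60\sqrt2<85$, the theorem follows. ∎
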